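# Continuum Limit of the Vanilla Sparse Graph: Diffusion, Jumps, and the Range of Consistent Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\ell^1$-graph, which is also the graph of sparse subspace clustering, is often applied to data on curved manifolds and often criticized for disregarding their geometry. We determine which geometry it sees. Take $n$ samples from an $m$-dimensional manifold, $m\ge2$, and let $\lambda$ be the Lasso penalty.

- If $n^{-2/m}\ll\lambda\le n^{-1/m-\varepsilon}$, the rescaled graph Laplacian converges spectrally to a weighted Laplace–Beltrami operator.
- If $\lambda=O(n^{-2/m})$, including exact $\ell^1$ minimization, the limit can be nonlocal: a diffusion together with jumps to distant points. We identify it for every hypersurface, and in any codimension under a nondegeneracy condition. For every manifold, we identify the limit after long edges are removed.
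- If $\lambda\gg n^{-1/m}$, the number of connected components diverges.

In the second regime the leading eigenvectors can be asymptotically orthogonal to the labels of two disjoint manifolds. Both exponents of the first regime are therefore sharp.

## 1 Introduction

Spectral clustering (Ng et al., 2001) is only as good as the similarity graph it receives. The $\ell^1$-graph (Cheng et al., 2010) and Sparse Subspace Clustering (SSC) (Elhamifar and Vidal, 2013) learn this graph by expressing each point as a sparse combination of the others. Following Sun and Yang (2023), we call the result the vanilla sparse graph. Its theory mostly concerns unions of subspaces, where one can exclude edges between clusters (Soltanolkotabi and Candès, 2012). This does not control the spectrum, since a cluster may be disconnected (Nasihatkon and Hartley, 2011). Wang et al. (2016) obtain correct clusters by adding a merging step.

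Much of the data to which these methods are applied is curved. The view that the vanilla sparse graph misses manifold structure has led to locality penalties (Elhamifar and Vidal, 2011), Laplacian regularization (Yang et al., 2014), and the support regularization of Sun and Yang (2023), which uses nearest neighbors to discard wrong edges. These works leave open when the vanilla graph fails on a manifold, where its wrong edges go, and whether they are heavy enough to matter.

For prescribed neighborhood graphs, such questions are answered by continuum limits (García Trillos and Slepčev, 2018; Calder and García Trillos, 2022). Bounded degrees require stochastic homogenization (Braides and Caroccia, 2023; Armstrong and Venkatraman, 2023). For locally linear embedding, which fits weights inside a prescribed neighborhood, the pointwise limit depends on the regularization (Ting et al., 2010; Wu and Wu, 2018). Codes with an explicit locality penalty are known to select Delaunay simplices (Tasissa et al., 2023; Mueller et al., 2024). The vanilla sparse graph has no built-in locality, and its weights can be arbitrarily small, so these results do not apply to it.

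This paper makes three contributions. First, we prove spectral convergence of the vanilla sparse graph to a weighted Laplace–Beltrami operator over an explicit range of penalties. Secondly, we show that below this range curvature can create long edges whose total effect has the same order as the diffusion, and we compute the resulting nonlocal limit. Thirdly, we show that spectral clustering can fail on both sides of the range.

Section 2 describes the model, Section 3 states the limit theorems, and Section 4 applies them to clustering. Proofs are in the appendix. We write $|\cdot|$ for the Euclidean norm, $P_E$ for the orthogonal projection onto $E$, $B(x,r)$ for a ball, and $B(r)=B(0,r)$. Positive constants $c,C$ do not depend on $n$.

## 2 Preliminaries: Vanilla Sparse Graph and Its Laplacian

Given unit vectors $\mathbf X=[x_1,\dots,x_n]$ in $\mathbb R^d$, the code $\mathbf Z^i$ of $x_i$ solves
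$$\min_{\mathbf Z^i:\ \mathbf Z^i_i=0}\ |x_i-\mathbf X\mathbf Z^i|^2+\lambda\|\mathbf Z^i\|_1 .$$
By $\lambda=0$ we mean minimizing $\|\mathbf Z^i\|_1$ subject to $\mathbf X\mathbf Z^i=x_i$ and $\mathbf Z^i_i=0$. Ties may be broken in any measurable way. The edge weights are $\mathbf W_{ij}=(|\mathbf Z^i_j|+|\mathbf Z^j_i|)/2$, and the Laplacian is $\mathbf L=\operatorname{diag}(\mathbf W\mathbf 1)-\mathbf W$.

The graph does not depend on the signs of the $x_i$. We therefore take a smooth compact submanifold $M=-M$ of the unit sphere, without boundary and of dimension $m\ge2$, and set $\hat M=M/\pm$. The connected components of $\hat M$ are the clusters. A manifold disjoint from its negative is covered by adjoining the negative. We replace $\mathbb R^d$ by the span of $M$.

The data are independent with a continuous positive density $\rho$ on $\hat M$. Functions on $\hat M$ are identified with even functions on $M$. Put
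$$h=n^{-1/m},\qquad \|u\|_n^2=\frac1n\sum_i u(x_i)^2 .$$
The *pruned graph* is obtained by deleting every edge with $\min_\pm|x_i\pm x_j|>\sqrt h$.

Let $\mathcal E$ be a closed quadratic form on $L^2(\rho)$ with discrete spectrum $\Lambda_1\le\Lambda_2\le\cdots$, and let $\Pi_k$ project onto its first $k$ eigenfunctions. Let $\Lambda_k^{(n)}$ and $\Pi^{(n)}_k$ be the same objects for $h^{-2}\mathbf L$. A graph *converges spectrally* to $\mathcal E$ if, in probability, $\Lambda^{(n)}_k\to\Lambda_k$ for every $k$, and $\|\Pi_k^{(n)}\varphi\|_n\to\|\Pi_k\varphi\|_{L^2(\rho)}$ for every continuous $\varphi$ whenever $\Lambda_k<\Lambda_{k+1}$.

## 3 Continuum Limit of the Sparse Graph

Averaging neighbors at distance $h$ reproduces a point up to a curvature error of order $h^2$. The code can cancel this error by putting weight of order $h^2$ on distant points. Diffusion eigenvalues also have order $h^2$, so the two effects compete. The following problem describes this competition near one point.

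For $p\in M$, let $T_p$ be the tangent space and $N_p=(T_p\oplus\mathbb Rp)^\perp$. Let $\mathrm{II}$ be the second fundamental form of $M$ in the sphere, which takes values in $N_p$. Define
$$\mathcal V_p=\{\nu\in N_p:\langle p+\nu,y\rangle\le1\ \text{for all }y\in M\},\qquad \mathcal C(\nu)=\{y\in M\setminus\{p\}:\langle p+\nu,y\rangle=1\}.$$
The set $\mathcal V_p$ is compact and convex. It parametrizes the open spherical caps that touch $M$ at $p$ and miss $M$, and $\mathcal C(\nu)$ lists the other contact points of such a cap. For $\nu\in\mathcal V_p$, the form $A_\nu(\xi)=|\xi|^2-\langle\nu,\mathrm{II}(\xi,\xi)\rangle$ is positive semidefinite.

**Definition 3.1 (Cell problem).** Let $\theta\in[0,\infty]$ and let $\omega\subset T_p\setminus\{0\}$ be locally finite. A *solution* consists of:

- a quadratic $g(\xi)=\frac12A_\nu(\xi)-\langle b,\xi\rangle-a$, with $\nu\in\mathcal V_p$, that is nonnegative on $\omega$;
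- a finitely supported probability vector $w$ on the zeros of $g$ in $\omega$;
- a finite measure $\mu$ on $\mathcal C(\nu)$.

These must satisfy
$$\sum_\xi w_\xi\,\xi=0,\qquad \frac12\sum_\xi w_\xi\,\mathrm{II}(\xi,\xi)+\int P_{N_p}y\,d\mu(y)+\frac\theta2\nu=0. \tag{1}$$
For $\theta=\infty$, the second equation is replaced by $\nu=0$, which forces $\mu=0$, and products of $\theta$ with $\nu$ are read as zero.

From now on, $\omega$ is a Poisson process of intensity $\rho(p)$ in $T_p$, and $\omega_0=\omega\cup\{0\}$. Lemma A.4 shows that almost surely a solution exists and $w$ is unique. Define
$$\sigma_p(\zeta)=\frac{\rho(p)}2\inf_\chi\mathbb E\sum_\xi w_\xi\big(\langle\zeta,\xi\rangle+\chi(\omega_0-\xi)-\chi(\omega_0)\big)^2,\qquad \mathcal E^{\rm loc}_\theta(u)=\int_{\hat M}\sigma_p(\nabla u)\,dp, \tag{2}$$
where $\chi$ ranges over bounded measurable functions.

### 3.1 Spectral Convergence

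**Definition 3.2 (Regularity).** A solution is *nondegenerate* if:

- $w$ is positive at every zero $\xi_j$ of $g$ in $\omega$;
- $\mathcal C(\nu)$ consists of finitely many nondegenerate maxima $Y_k$ of $\langle p+\nu,\cdot\rangle$ on $M$, each of positive mass $\mu_k$;
- the square system formed by (1) and
$$\textstyle\sum_j w_{\xi_j}=1,\qquad g(\xi_j)=0,\qquad \langle p+\nu,Y_k\rangle=1,\qquad p+\nu\perp T_{Y_k} \tag{3}$$
has an invertible Jacobian in $(a,b,\nu,w,(\mu_k),(Y_k))$.

We call $M$ *$\theta$-regular* if two conditions hold. For almost every $(p,\omega)$, either all solutions have $\mu=0$, or the solution is unique and nondegenerate. Moreover, the second marginal of
$$J(dp,dy)=\rho(p)\,dp\ \mathbb E\,\mu(dy)$$
is absolutely continuous with respect to volume.

**Theorem 3.3.** *Suppose that $0\le\lambda\le h^{1+\gamma}$ for some fixed $\gamma>0$, and that $\lambda/h^2\to\theta\in[0,\infty]$. Then $c|\zeta|^2\le\sigma_p(\zeta)\le C|\zeta|^2$ for almost every $p$, and the following hold.*

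*(a) For every $M$, the pruned graph converges spectrally to $\mathcal E^{\rm loc}_\theta$, with domain $H^1(\hat M)$.*

*(b) If $M$ is $\theta$-regular, then $J$ is finite and the vanilla sparse graph converges spectrally to*
$$\mathcal E_\theta(u)=\mathcal E_\theta^{\rm loc}(u)+\frac12\iint\big(u(p)-u(y)\big)^2J(dp,dy),$$
*with domain $\{u\in H^1(\hat M):\mathcal E_\theta(u)<\infty\}$.*

*(c) If $\theta=\infty$ or $\mathrm{II}\equiv0$, then $M$ is $\theta$-regular, $J=0$, and*
$$\mathcal E_\theta(u)=c_m\int_{\hat M}\rho^{1-2/m}|\nabla u|^2$$
*for a constant $c_m>0$ that depends only on $m$.*

*(d) Every hypersurface of the sphere ($d=m+2$) is $\theta$-regular for every $\theta$. Almost every $p$ has at most two jump destinations, namely the second contact points of the maximal empty caps on its two sides.*

The operator in (c) is $-c_m\rho^{-1}\operatorname{div}(\rho^{1-2/m}\nabla\,\cdot)$, which is intrinsic to $M$. The jumps in (d) cross the medial axis of $M$ and depend on its global position in space.

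**Key Idea in the Proof of Theorem 3.3.** The main difficulty is to show that the short edges conduct, although they are dependent and their weights have no lower bound. The optimality conditions make each point almost the barycenter of its neighbors. A maximum principle then shows that directed paths can approach any target, unless many points lie in a very thin lens. A finite configuration of positive probability joins all paths that arrive near one target. This bounds local electrical resistances and gives compactness. The limit is then identified through the cell problem.

Maximum principles and local modifications are also used for balanced random walks on lattices (Berger et al., 2022). The moment threshold in our compactness step is that of Flegel et al. (2019). Formula (2) is the usual corrector formula for point processes (Faggionato, 2023).

### 3.2 Fragmentation under Large Penalties

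**Theorem 3.4.** *Suppose that $\lambda\le1$ and $\lambda/h\to\infty$. With probability tending to one, the vanilla sparse graph has at least $c\,n\lambda^m$ connected components with exactly two vertices. In particular, for every fixed $k$, $\Lambda^{(n)}_k=0$ with probability tending to one.*

## 4 Consequences for Clustering

### 4.1 Clustering on Separated Manifolds

**Corollary 4.1.** *Let $\hat M$ have $k$ components, and suppose that $h^2\ll\lambda\le h^{1+\gamma}$. Then, in probability, $\Lambda_k^{(n)}\to0$, $\Lambda^{(n)}_{k+1}$ tends to a positive constant, and $\|\varphi-\Pi^{(n)}_k\varphi\|_n\to0$ for the indicator $\varphi$ of each component. For the pruned graph, the same holds in every regime of Theorem 3.3, including $\lambda=0$.*

Indeed, by ellipticity the kernel of $\mathcal E_\theta^{\rm loc}$ is spanned by these indicators. Thus the spectral embedding is asymptotically constant on each cluster and separates the clusters.

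### 4.2 Clustering on Two Parallel Spheres

Let $d=m+2$. Let $M$ consist of the parallels $M_1,M_2$ at colatitudes $\pi/4$ and $\pi/4+\epsilon$, together with their negatives. Let $\rho$ be constant, and let $\psi$ be the centered indicator of $M_1$.

**Corollary 4.2.** *Fix $k$ and $\theta<\infty$. If $\epsilon>0$ is a sufficiently small constant and $\lambda/h^2\to\theta$, then the vanilla sparse graph satisfies $\|\Pi^{(n)}_k\psi\|_n\to0$ in probability.*

Here the data are noiseless and the clusters are a fixed distance apart. Nevertheless, each of the first $k$ eigenvectors is asymptotically uncorrelated with the labels.

### 4.3 Parameter Setting

For $\lambda=n^{-\beta}$, the conclusion of Corollary 4.1 holds for every $M$ when $1/m<\beta<2/m$. It fails for some $M$ when $\beta\ge2/m$, and for every $M$ when $0\le\beta<1/m$. A fixed penalty, such as the value $0.1$ used for initialization by Sun and Yang (2023), eventually leaves a positive fraction of the data in isolated pairs.

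## 5 Conclusion

Whether the vanilla sparse graph respects manifold geometry depends on its penalty. In an intermediate range it recovers the intrinsic geometry without further regularization. Below this range it can acquire jumps, and removing long edges restores consistency. Above this range it fragments.

For finite $\theta$ and curved manifolds of codimension at least two, our limit for the unpruned graph assumes regularity, and we have not proved that regularity is generic. We also do not treat $\lambda=h^{1+o(1)}$ in full, curves, noise, intersecting manifolds, or rates of convergence.

## Appendix A Proofs and More Technical Results

We may assume $\gamma\le1/2$. The *rescaled chart* at $p$ is $y\mapsto h^{-1}\exp_p^{-1}(y)$.

We use the bound $\mathrm{Bin}(n,\alpha)(\{k\})\le(1-\alpha)^{-1}\mathrm{Poi}(n\alpha)(\{k\})$ (Dümbgen and Wellner, 2020). Consequently, an event determined by the sample in a set of probability $\alpha\le1/2$ has at most twice its probability under a Poisson process of intensity $n\rho$. The two probabilities differ by at most $\alpha$.

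### A.1 Optimality Conditions

Call the points of $\mathcal Y=\{\pm x_i\}$ *atoms*. Put $z_{xy}=|\mathbf Z^i_j|$ for $x=x_i$ and $y=\operatorname{sign}(\mathbf Z^i_j)x_j$, put $z_{-x,-y}=z_{xy}$, and set all other entries to zero. For every atom $x$, the optimality conditions give a vector $v_x$ such that
$$x=\sum_y z_{xy}\,y+\frac\lambda2v_x,\qquad g_x(y):=h^{-2}\big(1-\langle v_x,y\rangle\big)\ge0\quad\text{on }\mathcal Y\setminus\{\pm x\}, \tag{4}$$
with $g_x(y)=0$ whenever $z_{xy}>0$. Put $a_x=-g_x(x)$. Taking inner products of (4) with $v_x-x$ and with $v_x$ gives
$$\Big(1-\frac\lambda2\Big)h^2a_x=\frac12\sum_yz_{xy}|y-x|^2+\frac\lambda2|v_x-x|^2,\qquad \sum_yz_{xy}=1+h^2a_x-\frac\lambda2|v_x|^2. \tag{5}$$
An edge $x\to y$ is *short* if $|y-x|\le\sqrt h$, and *long* otherwise.

Let $h\delta_x$ be the distance from $x$ to the nearest other atom. For $p\in M$, let $\ell_p$ be the least $\ell\ge1$ such that every point of $M$ within $4\ell h$ of $p$ is within $\ell h$ of an atom. Then $\delta_x\le C\ell_x$, and all moments of $\ell_p$ and $\ell_{x_i}$ are bounded.

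Let $\Omega_n$ be the event that all $\ell_p\le\log n$, all $\delta_x\ge h/\log n$, and every ball of radius $h$ contains at most $\log n$ atoms. Union bounds give $\mathbb P(\Omega_n)\to1$.

**Lemma A.1.** *Let $\lambda\le1$. On $\Omega_n$, for large $n$, we have $|v_x|\le C$. In a rescaled chart centered at distance $o(1)$ from $x$,*
$$|\nabla g_x(x)|\le C\ell_x,\qquad|D^2g_x|\le C,\qquad|D^3g_x|\le Ch,\qquad0\le a_x\le C\ell_x\delta_x. \tag{6}$$
*If $\lambda\le h^{1+\gamma}$, then in the same chart, with sums over short edges,*
$$\sum_yz_{xy}\ge\frac12,\qquad\sum_yz_{xy}|y-x|^2\le Ca_x,\qquad\Big|\sum_yz_{xy}(y-x)\Big|\le Ch^\gamma(\log n)\,\ell_x\delta_x. \tag{7}$$

*Proof.* The convex hull of $M$ contains a ball about the origin, and the atoms other than $\pm x$ form an $o(1)$-net of $M$. Hence (4) bounds $|v_x|$, and with it $D^2g_x$ and $D^3g_x$. By (5), $a_x\ge0$.

Move a distance $4\ell_x$ from $x$ in the direction $-\nabla g_x(x)$, and take an atom $y$ within $\ell_x$ of the resulting point. Then $0\le g_x(y)\le-2\ell_x|\nabla g_x(x)|+C\ell_x^2$, which bounds the gradient. Evaluating $g_x$ at the nearest other atom now bounds $a_x$.

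The first two claims in (7) follow from (5). For the third, (4) gives $\sum_yz_{xy}P_{T_x}(y-x)=-\frac\lambda2P_{T_x}v_x$. After rescaling, the right side is at most $C\lambda\ell_x\le Ch^\gamma(\log n)\ell_x\delta_x$. By (5), long edges contribute at most $C\sqrt h\,a_x$, and the nonlinearity of the chart contributes at most $Cha_x$. ∎

Since $g_x>0$ near $-x$, the pruned graph consists exactly of the short edges.

### A.2 A Local Resistance Bound

For a function $u$ on the vertices, let $\tilde u(p)$ be its value at the atom nearest to $p$. Put
$$e_x=h^{-2}\sum_{y\text{ short}}z_{xy}\big(u(y)-u(x)\big)^2,\qquad \bar e(p)=\sum_xe_x\big(1+|x-p|/h\big)^{-m-1}.$$
The quadratic form of $h^{-2}\mathbf L$ for the pruned graph is $Q^\flat_n(u)=\frac1{2n}\sum_ie_{x_i}$. Let $Q_n$ be the same expression with all edges included. Note that $\int\bar e\le CQ_n^\flat(u)$.

**Proposition A.2.** *Let $\lambda\le h^{1+\gamma}$ and $q=3m/4$. There are events $\Omega_n'\subset\Omega_n$ of probability tending to one, and random functions $\Gamma\ge0$ on $\hat M$, with $\sup_p\mathbb E[\Gamma(p)^q;\Omega_n']\le C$. On $\Omega_n'$, we have $\max\Gamma^q\le Cn\int\Gamma^q$, and for all $u$ and $p$,*
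$$\big(\operatorname{osc}_{B(p,2h)}\tilde u\big)^2\le h^2\,\Gamma(p)\,\bar e(p). \tag{8}$$

*Proof.* Work on $\Omega_n$ in a rescaled chart. Let $R\le h^{-\gamma/2}$ be large, and suppose that $B(4R)$ contains at most $R^{m+1}$ atoms. Call $x\to y$ *strong* if $x\in B(3R)$, $|y-x|\le R$, and $z_{xy}\ge R^{-m-3}\delta_x$.

Let $x\in B(3R)$ have $\ell_x\le\sqrt R$. In the last sum of (7), edges longer than $R$ contribute at most $Ca_x/R$, and the other edges that are not strong contribute at most $\delta_x/R$. These two classes have total weight at most $C\ell_x\delta_x/R^2$. Hence, summing over strong edges,
$$\sum z_{xy}\ge\frac14,\qquad\sum z_{xy}|y-x|^2\le C\ell_x\delta_x,\qquad\Big|\sum z_{xy}(y-x)\Big|\le\frac{C\ell_x\delta_x}R. \tag{9}$$

**Step 1: strong edges lead toward any target.** Fix $o\in B(R/2)$, an integer $k>2m$, and a large constant $K$. Put $\ell(r)=r^{1/(2m+2)}$ and $L(r)=Kk\,\ell(r)$. We consider only radii $r\ge r_0$, with $r_0$ so large that $L(r)\le r$.

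A configuration is *clear at radius $r$* if:

- it meets every ball of radius $\ell(r)/2$ inside $B(o,3r)$;
- for each of its points $x_0$ with $|x_0-o|=r$, it has at most $k$ points in the lens
$$\{x:\ |x-x_0|\le L(r),\ \ r^2\le|x-o|^2\le r^2+L(r)^2\}.$$

Let $A$ be a nonempty finite set of atoms that is closed under strong edges, with $r=\operatorname{dist}(o,A)\in[r_0,R]$. We claim that $A$ is not contained in any set of atoms that is clear at radius $r$.

Suppose that it is. Let $x_0\in A$ be nearest to $o$, and let $A'$ be the part of $A$ in the lens at $x_0$, so that $|A'|\le k$. Let $x$ minimize over $A$ the function
$$f(y)=|y-o|^2+|y-x_0|^2-K\ell(r)\sum_{y'\in A'}|y-y'|.$$
From $f(x)\le f(x_0)$ we get $(|x-o|^2-r^2)+|x-x_0|^2\le L(r)|x-x_0|$. Thus $x\in A'$, $|x-o|\le2r$, and $\ell_x\le\ell(r)$.

The terms with $y'\ne x$ are concave. Hence there is a vector $G$ with $|G|\le7r$ such that every strong edge $x\to y$ satisfies
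$$0\le f(y)-f(x)\le\langle G,y-x\rangle+2|y-x|^2-K\ell(r)|y-x|.$$
Multiplying by $z_{xy}$, summing, and using (9) gives $0\le(C-cK)\ell(r)\delta_x$. The constants $c,C$ do not depend on $K$, so this is false for large $K$.

**Step 2: a configuration that joins all arrivals.** Translate $o$ to the origin. Let $\omega'$ be a configuration whose points in $B(r_0)$ are $\xi_1,\dots,\xi_{j_0}$. Call it *$\alpha$-generic* if $1\le j_0\le1/\alpha$, all $|\xi_j|\ge\alpha$, and each line $\mathbb R\xi_j$ is at distance at least $\alpha$ from the other points of $\omega'\cap B(3r_0)$.

For an integer $T>2r_0/\alpha$, *thread $j$* is the set $\{iT^{-2j}\xi_j:i\in\mathbb Z,\ |i|\le2T^{2j}\}$. A *star* for $\omega'$ is obtained from the union of the threads by removing the $\xi_j$ and moving each remaining point by at most $\varsigma$. We keep the names of the moved points. We choose $T$ large, then $\varsigma$ small, and then $n$ large.

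Suppose that the atoms consist of an $\alpha$-generic $\omega'$ and a star. We claim that all thread points, including the $\xi_j$, are joined to $o$ by undirected paths of thread points whose edge weights are at least $c(T,\alpha)>0$.

Let $x\ne o$ be an interior point of thread $j$. Let $\tau=T^{-2j}|\xi_j|$ be the spacing, and let $x^\pm$ be the adjacent points of that thread. The ball $B(x,T\tau)$ contains only points of threads $j'\ge j$. Indeed, every other atom in $B(3r_0)$ is at distance at least $\alpha T^{2-2j}-\varsigma$ from the line $\mathbb R\xi_j$.

Since $g_x(x^\pm)\ge0$, a second difference and (6) give $a_x\le C\tau^2$, with $C$ independent of $T$. By (7), edges leaving $B(x,T\tau)$ have total weight at most $C/T^2$ and first absolute moment at most $C\tau/T$. There are two cases.

*Case 1: $x$ puts weight at least $T^{-2}$ on points of $B(x,T\tau)$ outside thread $j$.* Then $x$ has an edge of weight at least $c(T,\alpha)$ to a thread $j'>j$.

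*Case 2: it does not.* Then thread $j$ receives weight at least $1/3$ inside $B(x,T\tau)$, so $a_x\ge c\tau^2$ by (7). The same second difference shows that $g_x$ has second derivative at least $c$ along the thread at $x$. By the bound on $D^3g_x$, it is convex in that direction throughout $B(x,T\tau)$.

Together with $g_x(x)\le-c\tau^2$ and $g_x(x^\pm)\ge0$, convexity makes $g_x$ positive at all further points of thread $j$ in this ball. So the weight is carried by $x^\pm$. The last bound of (7) gives $|z_{xx^+}-z_{xx^-}|\le C/T$, and both weights are at least $1/10$.

Now use downward induction on $j$. Walking along thread $j$ toward $o$, we reach either $o$ or a point in Case 1, which is linked to a later thread. The neighbor of an endpoint of thread $j$ is far from all other threads. It is therefore in Case 2 and is linked to that endpoint. This proves the claim.

**Step 3: probability estimates.** Consider a Poisson process with intensity between two positive constants. A lens has volume at most $CL(r)^{m+1}/r\le C_kr^{-1/2}$. By the Mecke formula and a union bound for empty balls, the probability of not being clear at some radius in $[r_1,R]$ is at most
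$$C_k\,r_1^{\,m-k/2}. \tag{10}$$

Call $o$ a *hub* if the configuration is the union of a star and an $\alpha$-generic $\omega'$ that is clear at all radii in $[r_0,\sqrt R]$. This event depends only on $B(o,3\sqrt R)$.

Split the process into independent processes $\omega'$ and $\omega''$, where $\omega''$ has half the intensity on $B(o,3r_0)$ and none outside. For $r_0$ large and then $\alpha$ small, $\omega'$ has the required properties with probability at least $1/2$. Genericity uses $m\ge2$. Given such an $\omega'$, the process $\omega''$ is a star with probability bounded below. So $o$ is a hub with probability bounded below, uniformly in $R$.

Choose $c\sqrt R$ centers in $B(R/2)$ at mutual distances greater than $6\sqrt R$. Call $R$ *good* if one of them is a hub, the whole configuration is clear about every center at all radii in $[\sqrt R,R]$, and $B(4R)$ has at most $R^{m+1}$ atoms. By independence and (10), $R$ fails to be good with probability at most $C_kR^{m-k/4}$. This bound transfers to our sample.

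**Step 4: conclusion.** Let $R$ be good, with hub $o$. By Step 1, the set reachable by strong edges from any atom of $B(R/2)$ meets the star or $B(o,r_0)$. By Step 2, any two such atoms $x',x''$ are then joined through $o$. Cauchy–Schwarz along the paths gives
$$\big(u(x')-u(x'')\big)^2\le Ch^2R^{m+3}S_R\sum_{x\in B(4R)}e_x,\qquad S_R=\sum_{x\in B(4R)}(1+\delta_x^{-1}).$$

Take a maximal $h$-separated subset of $\hat M$. At each of its points, let $R_*$ be the least good dyadic scale above a large constant. On the corresponding Voronoi cell, put $\Gamma=CR_*^{2m+4}S_{R_*}$. Let $\Omega_n'$ be the part of $\Omega_n$ on which all $R_*\le h^{-\gamma/2}$. For large $k$, its probability tends to one.

For $p$ in such a cell, the atoms nearest to points of $B(p,2h)$ lie in $B(R_*/2)$, so (8) follows. Each cell has volume at least $c/n$, which bounds $\max\Gamma$.

Finally, a unit cube contains an atom with $\delta_x<t$ with probability at most $Ct^m$. Hence $\|S_R\|_{L^{q'}}\le CR^m$ for $q<q'<m$. Sum over the dyadic values of $R_*$, using Hölder's inequality and the tail bound of Step 3 with $k$ large. This bounds the $q$-th moment of $\Gamma$. ∎

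### A.3 The Cell Problem

A convex subset of $B(L)$ of volume $V\ge1$ contains a simplex of volume $cV$ with vertices on a grid of spacing $(CL)^{-C}$. A union bound therefore gives, for $L\ge1$,
$$\mathbb P\big(B(L)\text{ contains a convex set of volume }V\text{ that misses }\omega\big)\le(CL)^Ce^{-cV}. \tag{11}$$
By Borel–Cantelli, almost surely every open convex set that misses $\omega$ is bounded.

**Lemma A.3.** *Consider samples in $\Omega_n$, with $\lambda$ as in Theorem 3.3, and atoms $x=x^{(n)}\to p$. Suppose that the rescaled configuration about $x$ converges locally to $\omega_0$, and that every open convex set missing $\omega$ is bounded. Then every subsequence has a further subsequence along which $g_x$, $P_{N_x}v_x$, the short weights, and $h^{-2}\sum_{y\ \rm long}z_{xy}\delta_{\{y\}}$ converge to the components $g,\nu,w,\mu$ of a solution. Along it, short edges have length $O(h)$ and long edges have length bounded below.*

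*Proof.* Write $v_x=(1+h^2a_x)x+hb_x+\nu_x$, with $b_x\in T_x$ and $\nu_x\in N_x$. By Lemma A.1, we may assume that $(a_x,b_x,\nu_x)\to(a,b,\nu)$. The atoms become dense, so $\nu\in\mathcal V_p$. If $\theta=\infty$, then (5) gives $\nu=0$. The expansion
$$\exp_x(h\xi)=x+h\xi+\tfrac{h^2}2\big(\mathrm{II}(\xi,\xi)-|\xi|^2x\big)+O(h^3|\xi|^3)$$
shows that $g_x\to g$ locally uniformly. Hence $g\ge0$ on $\omega$.

By (5), $a\ge c\operatorname{dist}(0,\omega)^2>0$. So $\{g<0\}$ is a nonempty open convex set that misses $\omega$. It is bounded, which forces $A_\nu$ to be positive definite.

Consequently, $1-\langle v_x,\cdot\rangle$ is uniformly convex in normal coordinates on a fixed neighborhood of $p$, and its zeros there lie within $O(h)$ of $x$. This gives the claim about edge lengths. By (5), the long edges have total weight $O(h^2)$, so we can extract limits $w$ and $\mu$ with the required supports. The second identity of (5) gives $\sum w_\xi=1$. The tangential part of (4) divided by $h$ and its normal part divided by $h^2$ give (1). ∎

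**Lemma A.4.** *For almost every $(p,\omega)$, a solution exists, every solution has $A_\nu$ positive definite, and $a,b,w$ are unique. All moments of $a$ are bounded uniformly in $p$. For any measurable choice of solutions, $\mathbb E\,\mu(M)\le C$.*

*Proof.* Existence follows from Lemma A.3 by coupling the configuration about $x_1$ with $\omega$. The proof of Lemma A.1 shows that a feasible quadratic with $a\ge0$ has $|b|\le C\ell$ and $a\le C\ell^2$, where $\ell$ is defined from $\omega$ in the same way as $\ell_p$. This bounds the moments. From $\sum w_\xi g(\xi)=0$ and (1),
$$a=\frac12\sum w_\xi|\xi|^2+\frac12\int|y-p|^2d\mu+\frac\theta2|\nu|^2. \tag{12}$$
Thus $a>0$, and $A_\nu$ is positive definite as before.

*Uniqueness of $a$ and $b$.* Put $\operatorname{val}(g)=a-\theta|\nu|^2/4$. Let $g'$ have parameters $(a',b',\nu')$ with $\nu'\in\mathcal V_p$. By (1),
$$\operatorname{val}(g)-\operatorname{val}(g')=\sum w_\xi g'(\xi)+\int\langle\nu-\nu',y\rangle\,d\mu+\frac\theta4|\nu-\nu'|^2. \tag{13}$$
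The last two terms are nonnegative. So $g$ maximizes $\operatorname{val}$ among those $g'$ that are nonnegative on $\omega$, and all maximizers share $a$. Let $V(\omega)$ be the maximum.

For $t\in T_p$, $V(\omega-t)$ is the supremum of $-g'(t)-\theta|\nu'|^2/4$ over the same family. Hence $V(\omega-t)+C|t|^2$ is convex in $t$. By stationarity, it is almost surely differentiable at $0$. Its gradient there equals $b'$ for every maximizer, so $b$ is unique.

*Uniqueness of $w$.* Move one point $\xi\in\omega$ to $(1+t)\xi$, and let $V_t$ and $g_t$ be the new maximum and a maximizer. A convex function that is nonpositive at $0$ and nonnegative at a point stays nonnegative further along that ray. So $V_t$ is monotone in $t$. By the Mecke formula in polar coordinates, almost surely $V_t$ is differentiable at $0$ for every $\xi\in\omega$.

By (13),
$$V_t-V_0\le-w_\xi g_t(\xi)\le w_\xi\big(g_t((1+t)\xi)-g_t(\xi)\big).$$
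Every limit of $g_t$ as $t\to0$ is a maximizer. If $w_\xi>0$, such a limit vanishes at $\xi$ by (13), so its derivative at $\xi$ in the direction $\xi$ equals $2a+\langle b,\xi\rangle>0$. Using both signs of $t$ gives $V_0'=w_\xi(2a+\langle b,\xi\rangle)$. This identity also holds when $w_\xi=0$, and it determines $w_\xi$.

*The mass of $\mu$.* Suppose that $\mathcal C(\nu)$ contains a point at small geodesic distance $t$ from $p$. Along the connecting geodesic, $1-\langle p+\nu,\cdot\rangle$ has two double zeros and a bounded fourth derivative. Hence $A_\nu$ has an eigenvalue at most $\varepsilon:=Ct^2$.

Put $a_0=\varepsilon^{1/m}\log^2(1/\varepsilon)$. If $a\ge a_0$, then $\{g<0\}$ contains the half-ellipsoid $\{A_\nu<2a_0,\ \langle b,\xi\rangle\ge0\}$. Its part in $B(\varepsilon^{-1/2})$ has volume at least $c\log^m(1/\varepsilon)$. By (11), this event has probability smaller than any power of $\varepsilon$.

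For the remaining case, let $r_1\le r_2$ be the two smallest norms of points of $\omega$. Since $\sum w_\xi\xi=0$, the points other than the nearest satisfy $\sum w_\xi|\xi|\ge r_1/2$. So (12) gives $a\ge r_1r_2/4$, and
$$\mathbb E[a;\,a\le a_0]\le a_0\,\mathbb P(r_1r_2\le4a_0)\le Ca_0^{m+1}\log(1/a_0).$$
By (12), the expected mass of $\mu$ at distances in $[t/2,t]$ is therefore at most $Ct^{2/m}\log^C(1/t)$. This is summable over dyadic $t$. Distances bounded below are controlled by (12) directly. ∎

### A.4 Long Edges

For a set $B$ of vertices, put
$$\tau_x(B)=h^{-2}\sum_{y\in B,\ \rm long}z_{xy}|y-x|^2,\qquad \beta_n(\varepsilon)=\max_{|B|\le\varepsilon n}\frac1n\sum_i\min\{1,\tau_{x_i}(B)\}.$$
The next lemma says that long edges do not concentrate on a small set of vertices.

**Lemma A.5.** *If $M$ is $\theta$-regular, then $\lim_{\varepsilon\to0}\limsup_n\mathbb E\,\beta_n(\varepsilon)=0$.*

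*Proof.* Put $p=x_1$. Couple its rescaled configuration with $\omega_0$ so that, with probability tending to one, they agree on a ball whose radius tends to infinity. When $\mu=0$, Lemma A.3 gives $\tau_p(B)\to0$ uniformly in $B$. It remains to treat $\mu\ne0$, so we may assume $\theta<\infty$.

By the implicit function theorem, the solution of (1) and (3) depends smoothly on $p$, the $\xi_j$, and $\theta$. The landing law is absolutely continuous. By Sard's theorem, each $Y_k$ is therefore almost surely a submersion in $(p,(\xi_j))$.

Fix $\eta>0$. Choose $K$ and a compact set $\mathcal K$ of pairs $(p,\omega\cap B(K))$ that captures the event $\{\mu\ne0\}$ up to probability $\eta$. We require on $\mathcal K$ that the solution is nondegenerate, the $Y_k$ are submersions, and $\{g\le0\}\subset B(K)$. Let $Y_k^n$ be the landing points when $\theta$ is replaced by $\lambda/h^2$. Their laws on $\mathcal K$ have uniformly bounded densities for large $n$.

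We show that on $\mathcal K$ all long edges of $p$ end within $O_P(h)$ of the $Y^n_k$. By Lemma A.3, the discrete solution converges to the cell solution. In particular, $g_p$ has a nondegenerate local minimum $\hat y_k$ near each $Y_k$. Put $\Delta=h+\max_k\operatorname{dist}(\hat y_k,\mathcal Y)$. Since $g_p$ is nonnegative at atoms and vanishes at endpoints of edges, every long edge ends within $C\Delta$ of some $\hat y_k$.

Collect these weights at the $\hat y_k$. The resulting data satisfy (1) and (3), with parameter $\lambda/h^2$, up to an error $O(\Delta)$. Invertibility of the Jacobian gives $\max_k|\hat y_k-Y_k^n|\le C\Delta$.

Given $p$ and the atoms in $B(p,Kh)$, the $Y_k^n$ are fixed and the other samples are independent. A union bound over dyadic annuli then shows that, for every $\eta'>0$,
$$\sup_y\big(\operatorname{dist}(y,\mathcal Y)-\eta'|y-Y_k^n|\big)=O_P(h).$$
Taking $\eta'$ small gives $\Delta=O_P(h)$, as required.

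Call a vertex *good* if its local data lie in $\mathcal K$ and its long edges end within $K'h$ of its points $Y^n_k$. For large $K'$, the second condition discards probability at most $\eta+o(1)$.

The local data of two vertices more than $3Kh$ apart have, on $\mathcal K\times\mathcal K$, bounded density with respect to independent Poisson copies. So the expected number of ordered pairs of good vertices that share the endpoint of a long edge is at most $C_\eta(n+n^2h^m)=2C_\eta n$. Equal pairs are included in this count. By Cauchy–Schwarz, at most $(|B|\cdot\#\text{pairs})^{1/2}$ good vertices have a long edge into $B$. Therefore $\limsup_n\mathbb E\beta_n(\varepsilon)\le2\eta+(2C_\eta\varepsilon)^{1/2}$. ∎

### A.5 Proof of Theorem 3.3

**Reduction to deterministic samples.** Let $N_h(p)$ be the number of atoms in $B(p,h)$. Call a deterministic sequence of samples *typical* if it has the following properties.

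- **(T1)** $\Omega_n'$ holds, and $\int\Gamma^q$, $\frac1n\sum_i\ell_{x_i}^4$, and each $\int N_h^j$ are bounded in $n$.
- **(T2)** Seen from a uniform point $p\in\hat M$, the pair consisting of $p$ and the rescaled configuration converges in law to $(p,\omega)$. Seen from a uniform vertex, it converges to $(p,\omega_0)$ with $p\sim\rho$.
- **(T3)** If $M$ is $\theta$-regular, then $\lim_{\varepsilon\to0}\limsup_n\beta_n(\varepsilon)=0$.

For random samples, the quantities in (T1) are tight. Each of a countable determining family of test functions for (T2) converges in probability, by Poisson approximation at one and two locations. Lemma A.5 controls (T3).

Markov's inequality and a diagonal argument therefore select a typical subsequence from any events whose probabilities are bounded below. Applying this to events on which spectral convergence fails, it suffices to prove (a) and (b) along typical sequences.

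**Step 1: compactness.** Let $\bar u$ be the average of $\tilde u$ against a smooth radial kernel of radius $h$. By (8), $|\nabla\bar u|^2\le C\Gamma\bar e$. With $s=2q/(q+1)>1$, Hölder's inequality gives
$$\|\nabla\bar u\|_{L^s}^2\le C\|\Gamma\|_{L^q}Q_n^\flat(u).$$
Since $q>m/2$, the space $W^{1,s}$ embeds compactly in $L^t$ for some $t>2$.

Next compare $u(x)$ with $\bar u$ on $B(x,h)$, using (8), Hölder's inequality and (T1). For continuous $\varphi$,
$$\|u-\varphi\|_n^2\le C\|\bar u-\varphi\|_{L^t}^2+Ch^2n^{1/q}(\log n)\,Q^\flat_n(u)+C\sup_{|p-p'|\le h}|\varphi(p)-\varphi(p')|^2. \tag{14}$$
The coefficient of $Q_n^\flat(u)$ tends to zero.

Suppose that $\|u_n\|_n$ and $Q_n^\flat(u_n)$ are bounded. Apply (14) with $\varphi$ equal to the mean of $\bar u_n$ on each component. By the Poincaré–Sobolev inequality, these means are bounded. So along a subsequence, $\bar u_n\to u$ strongly in $L^t$ and weakly in $W^{1,s}$.

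Approximating $u$ by continuous functions in (14) gives $\|u_n-\varphi\|_n\to\|u-\varphi\|_{L^2(\rho)}$ for every continuous $\varphi$. We write $u_n\to u$ for these convergences. Inner products pass to the limit.

**Step 2: upper bound.** Fix $\eta>0$. The infimum in (2) is a squared distance to a linear subspace, so approximate minimizers can be chosen linearly in $\zeta$ and measurably in $p$. By Lusin's theorem and dominated convergence, there is a bounded continuous $\chi(p,\omega_0)\in T_p$ such that $\langle\zeta,\chi\rangle$ attains (2) up to an integrated error $\eta\|\zeta\|_\infty^2$, for every vector field $\zeta$.

For smooth $\varphi$, let $\omega^x$ be the rescaled configuration about $x$, and set
$$\varphi_n(x)=\varphi(x)+h\langle\nabla\varphi(x),\chi(x,\omega^x)\rangle.$$
This is linear in $\varphi$. By (5) and (6), the energy of the edges out of $x$ is at most $C\ell_x^2$, so it is uniformly integrable by (T1). Lemmas A.3 and A.4 and (T2) now give
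$$\lim Q_n^\flat(\varphi_n)\le\mathcal E_\theta^{\rm loc}(\varphi)+\eta\|\nabla\varphi\|_\infty^2 .$$
When $M$ is $\theta$-regular, $\mu$ is unique as well, and
$$(Q_n-Q_n^\flat)(\varphi_n)\to\frac12\iint\big(\varphi(p)-\varphi(y)\big)^2dJ.$$

**Step 3: lower bound for short edges.** Let $u_n\to u$ as in Step 1. Take $p$ uniform, and mark each atom $x$ by $(u_n(x)-\bar u_n(p))/h$. By (8), the marks in bounded rescaled windows are tight. Along a subsequence they converge in law, jointly with the configuration, to $(p,\omega,U)$, where $U$ is a function on $\omega$.

In a fixed chart, translating $p$ by $O(h)$ changes its law by $o(1)$. So, given $p$, the configuration $\omega$ and the increments of $U$ are jointly stationary.

Define $\bar U$ from $U$ by the same nearest-point extension and averaging. Then $\nabla\bar u_n(p)$ converges jointly to $\nabla\bar U(0)$. The $L^s$ bound gives $\mathbb E|\nabla\bar U(0)|^s<\infty$ and $\mathbb E[\nabla\bar U(0)\mid p]=\nabla u(p)$. By Lemma A.3 and Fatou's lemma,
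$$\liminf Q_n^\flat(u_n)\ge\int\frac{\rho(p)}2\,\mathbb E^0_p\sum_\xi w_\xi\big(U(\xi)-U(0)\big)^2\,dp, \tag{15}$$
where $\mathbb E_p^0$ is the Palm expectation given $p$.

Fix $p$ and an ergodic component of finite energy. The Poisson law is ergodic, so $\omega$ is still Poisson on almost every component. Let $\zeta=\mathbb E\nabla\bar U(0)$ on this component. We show that its energy is at least $\sigma_p(\zeta)$.

Put $U'(x)=U(x)-\langle\zeta,x\rangle$. Tile $T_p$ by cubes of side $R$, with an independent uniform shift. Let $D(x)$ be the distance from $x$ to the boundary of its cube, and let $m_R(x)$ be the mean of $\bar U-\langle\zeta,\cdot\rangle$ over that cube. Let $\psi_R(x)$ be $U'(x)-m_R(x)$ truncated to $[-D(x),D(x)]$. This field is bounded and stationary, and
$$|\psi_R(y)-\psi_R(x)|\le\max\{|U'(y)-U'(x)|,\ |y-x|\}.$$

By the ergodic theorem, $\nabla\bar U(R\,\cdot)\to\zeta$ weakly in $L^s_{\rm loc}$. Rellich's theorem then gives $(U'(x)-m_R(x))/R\to0$ in probability for points $x$ in a fixed window. So the increments of $\psi_R$ converge in probability to those of $U'$. By (12) and dominated convergence, the energy of $\langle\zeta,\cdot\rangle+\psi_R$ tends to that of $U$.

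Conditioning $\psi_R$ on the configuration gives an admissible $\chi$ in (2) and does not increase the energy. This proves the claim. Averaging over components and using convexity of $\sigma_p$ in (15), we obtain $\liminf Q_n^\flat(u_n)\ge\mathcal E_\theta^{\rm loc}(u)$.

**Step 4: lower bound for long edges.** Let $M$ be $\theta$-regular. Choose continuous $\varphi^j\to u$ in $L^2$ and almost everywhere. If $j(n)\to\infty$ slowly enough, then $u_n-\varphi^{j(n)}\to0$ uniformly outside a set $B_n$ of $o(n)$ vertices.

Take a uniform vertex $x$, and realize the convergence in (T2) almost surely. By Lemma A.3, its rescaled long-edge measure $\mu_n$ converges to $\mu$, and the edge lengths are bounded below. By (T3), $\mu_n(B_n)\to0$ in probability. Also $\mathbb P(x\in B_n)\to0$.

Both marginals of $J$ are absolutely continuous. Hence, for sufficiently slow $j(n)$ and every integer $L$,
$$\int\min\{L,(u_n(x)-u_n(y))^2\}\,d\mu_n(y)\to\int\min\{L,(u(p)-u(y))^2\}\,d\mu(y)$$
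in probability. Fatou's lemma and $L\to\infty$ give
$$\liminf\,(Q_n-Q_n^\flat)(u_n)\ge\frac12\iint\big(u(p)-u(y)\big)^2dJ.$$

**Step 5: ellipticity.** Taking $\chi=0$ in (2) and using (12) gives the upper bound on $\sigma_p$.

For the lower bound, fix a ball $B\subset\hat M$. By Proposition A.2 and Markov's inequality, some typical sequence has $\int_B\Gamma\le C|B|$, with $C$ independent of $B$. For the functions of Step 2,
$$\Big(\int_B|\nabla\bar\varphi_n|\Big)^2\le C\int_B\Gamma\int_B\bar e.$$
Let $n\to\infty$, using the convergence in Step 2 locally, and then let $\eta\to0$. This gives $(\int_B|\nabla\varphi|)^2\le C|B|\int_B\sigma_p(\nabla\varphi)$. Lebesgue differentiation yields $\sigma_p(\zeta)\ge c|\zeta|^2$.

**Step 6: parts (a) and (b).** Let $\mathcal E$ be the relevant limit form. It is closed by ellipticity and Fatou's lemma, and it has discrete spectrum. The measure $J$ is finite by Lemma A.4. Smooth functions are dense in the domain of $\mathcal E$: first truncate, then approximate boundedly in $H^1$ and almost everywhere. Step 2 and the min-max principle give $\limsup\Lambda_k^{(n)}\le\Lambda_k$.

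By Step 1, along a subsequence the first $k$ orthonormal eigenvectors converge to an orthonormal family $u^1,\dots,u^k$, and the eigenvalues converge. Steps 3 and 4 give
$$\mathcal E\Big(\sum_j\alpha_ju^j\Big)\le\sum_j\alpha_j^2\lim\Lambda_j^{(n)}.$$
By min-max, $\lim\Lambda_j^{(n)}=\Lambda_j$. By induction on $j$, each $u^j$ is an eigenfunction for $\Lambda_j$. Convergence of inner products then gives convergence of the projections.

**Part (c).** If $\theta=\infty$, then $\nu=0$ and $\mu=0$. If $\mathrm{II}\equiv0$, take the inner product of the second equation of (1) with $\nu$. This gives $\mu=0$, because $\langle\nu,y\rangle=|y-p|^2/2$ on $\mathcal C(\nu)$.

In both cases $A_\nu$ is the identity. So $w$ gives the barycentric coordinates of $0$ in the Delaunay simplex of $\omega$ that contains it. Rotation invariance and scaling in (2) yield $\sigma_p(\zeta)=c_m\rho(p)^{1-2/m}|\zeta|^2$, and $c_m>0$ by Step 5.

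**Part (d).** Now $N_p$ is a line. If a solution has $\mu\ne0$, then $\nu$ is an endpoint of $\mathcal V_p$. For one of the two local unit normal fields $e$, we have $\nu=t(p)e(p)$, where
$$t(p)=\inf_{y\in M:\ \langle e(p),y\rangle>0}F(p,y),\qquad F(p,y)=\frac{1-\langle p,y\rangle}{\langle e(p),y\rangle}.$$
By Lemma A.4, we need only consider $p$ for which $A_\nu$ is positive definite. Near such a point, the infimum can be restricted to a compact set of $y$ away from $p$ on which $F$ is smooth. So $t$ is locally semiconcave. By Alexandrov's theorem, it has a second-order expansion at almost every such $p$. Fix one.

Put $\zeta(y)=P_{T_p}y/\langle e,y\rangle$. Differentiation gives $F_p=-A_{Fe}\zeta$. The map $y\mapsto(F,\zeta)$ is a diffeomorphism on the hemisphere $\{\langle e,y\rangle>0\}$, with inverse
$$y=p+\frac{2F}{1+F^2+|\zeta|^2}\,(e-Fp+\zeta).$$
Every minimizer satisfies $F=t(p)$ and $F_p=\nabla t(p)$. Hence the minimizer $Y$ is unique.

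At $Y$, the manifold $M$ is tangent to a level set of $F$, so $\zeta$ is a local coordinate on $M$. Therefore $F_{py}=-A_\nu D\zeta$ is invertible. The function $F(p',y)-t(p')$ has a minimum at $(p,Y)$, so its Hessian is positive semidefinite. Since its off-diagonal block is invertible, $F_{yy}$ is positive definite. Thus the contact is nondegenerate.

Near $(p,Y)$, the equation $F_y=0$ defines a local diffeomorphism from $p$ to $Y$. Countably many such maps cover almost every relevant $p$, so the landing law is absolutely continuous.

By (13), $\mu\ne0$ makes $\nu$ unique. Lemma A.4 and (1) then make the whole solution unique. The form $A_\nu$ is one of two forms that do not depend on $\omega$. So almost surely $g$ has exactly $m+1$ zeros in $\omega$, which are affinely independent and have positive weights.

Finally, the Jacobian is block triangular with invertible diagonal blocks. The contact equations determine $(\nu,Y)$, the zeros of $g$ determine $(a,b)$, the barycentric equations determine $w$, and the normal equation determines the mass at $Y$. Thus $M$ is $\theta$-regular. ∎

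### A.6 Proof of Theorem 3.4

Fix a small $\tau>0$, a maximal $\tau$-separated subset of the unit sphere of $\mathbb R^m$, and $\varsigma\ll\tau^2$. In a rescaled chart, consider the event that $B(2)$ contains exactly the following atoms:

- one *shell* atom within $\varsigma$ of each point of this subset;
- a pair $x,x'\in B(1/20)$ with $|x-x'|\le\lambda/40$.

Under the Poisson law, this event has probability at least $c\lambda^m$. Choose $cn$ disjoint such balls of total probability at most $1/2$. Since $n\lambda^m\to\infty$, the event occurs in at least $c'n\lambda^m$ of them with probability tending to one. The same holds for our sample. We show that on $\Omega_n$ each such pair is a component.

*The point $x$ uses only $x'$.* In the original coordinates, the coefficient $\langle x,x'\rangle-\lambda/2$ on $x'$ corresponds in (4) to
$$v=x'+\frac2\lambda\big(x-\langle x,x'\rangle x'\big).$$
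Here $v-x'\perp x'$ and $|v-x'|\le h/10$. Every other atom $y$ has $|y-x'|\ge h/2$, so
$$\langle v,y\rangle\le1-\tfrac12|y-x'|^2+\tfrac h{10}|y-x'|<1.$$
Thus this code is the unique optimum. The same argument applies to $x'$.

*No other atom uses the pair.* Suppose that $x''$ does. By (5) and (6), $|v_{x''}-x''|\le C\sqrt h\log n$. Hence all zeros of $g_{x''}$ lie within rescaled distance $C\log n$ of $x''$. In that region, for some $\xi_0$ and $r$,
$$g_{x''}(\xi)=\tfrac12\big(|\xi-\xi_0|^2-r^2\big)+o(1)\quad\text{in }C^1.$$
Up to $o(1)$, the ball $B(\xi_0,r)$ has a point of the pair on its boundary and contains no atom except $x''$.

If $r\ge0.7$, this ball contains a ball of radius $0.7$ whose center has norm in $[0.64,0.76]$. It then contains at least two shell atoms well inside it, which is impossible. So $r<0.7$ and $|\xi_0|<0.8$. It follows that $x''$ is a shell atom, and all its neighbors lie in the shell or the pair.

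The tangential part of (4) gives
$$\sum_yz_{x''y}\langle y-x'',x''\rangle=\frac\lambda2\langle x''-\xi_0,x''\rangle+o(1)\ge-o(1).$$
But each inner product on the left is at most $-c\tau^2$, and the weights sum to at least $1/3$ by (5). This is a contradiction. ∎

### A.7 Proof of Corollary 4.2

Theorem 3.3(b) and (d) apply. On $M_1\cup M_2$, let $e$ be the unit normal pointing away from the pole. Then $\mathrm{II}(\xi,\xi)=-\kappa|\xi|^2e$, where $\kappa$ is the cotangent of the colatitude. Every $A_\nu$ is a multiple of the identity, so $w$ consists of the Delaunay barycentric weights. Put $\Phi=\sum w_\xi|\xi|^2$.

Equation (1) forces $\nu$ to be a positive multiple of $e$. For $p\in M_1$, the maximal empty cap on that side has $\nu=\tan(\epsilon/2)\,e$ and touches $M_2$ on the meridian of $p$. By (1), the mass sent to that point is
$$\frac{\big(\kappa\Phi-\theta\tan(\epsilon/2)\big)_+}{2\sin\epsilon}.$$
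Its mean is at least $c/\epsilon$ for small $\epsilon$. Points of $M_2$ jump to $-M_2$, at a rate bounded uniformly in $\epsilon$.

The form $\mathcal E_\theta$ is invariant under rotations about the polar axis, and the invariant functions are spanned by $1$ and $\psi$. So $\psi$ is an eigenfunction, with eigenvalue at least $c/\epsilon$.

Smooth functions on $M_1\cup M_2$ that depend only on the meridian pay nothing for jumps from $M_1$ to $M_2$. Using them in the min-max principle gives $\Lambda_k\le C_k$, uniformly in $\epsilon$. For small $\epsilon$, $\psi$ is therefore orthogonal to every eigenfunction with eigenvalue at most $\Lambda_k$. Apply spectral convergence at the largest index $k'$ with $\Lambda_{k'}=\Lambda_k$. ∎
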